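# A SHORT CONVERGENCE PROOF FOR AN INERTIAL PROXIMAL AND CONTRACTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Abuchu, Ugwunnadi and Narain for monotone inclusion and fixed point problems in real Hilbert spaces. One inequality, valid for all solutions at once, produces the limit and shows that it is the solution of minimum norm. No a priori bound, projection onto the solution set or case analysis is needed. The theorem is false as printed, and we prove it under three conditions that its published proof needs. The inertial bounds satisfy $c_n=o(\alpha_n)$, the resolvent parameters are not too small ($\alpha_n=o(\lambda_n^2)$ suffices), and the pseudocontraction has the same fixed points as its resolvents. Counterexamples show that none of the three can be omitted.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25.

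**Keywords:** Monotone inclusion, inertial method, pseudocontractive mapping, strong convergence, minimum-norm solution.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $\mathcal A:\mathcal H\to2^{\mathcal H}$ be maximal monotone, and let $f:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous. The monotone variational inclusion problem is to

$$\text{find } z\in\mathcal H \text{ with } 0\in\mathcal Az+f(z). \tag{1.1}$$

Write $\Omega$ for its solution set. Given a pseudocontractive mapping $S$ with fixed point set $F(S)$, we look for a point of $\Gamma:=\Omega\cap F(S)$.

Projection and contraction methods for variational inequalities were developed by He [10] and by Cai, Gu and He [7], among others. Zhang and Wang [19] adapted them to (1.1) and proved weak convergence of the scheme

$$\begin{cases}u_n=(I+\mu_n\mathcal A)^{-1}(x_n-\mu_nf(x_n)),\\ d_n=x_n-u_n-\mu_n(f(x_n)-f(u_n)),\\ x_{n+1}=x_n-\gamma\beta_nd_n,\qquad \beta_n=\langle x_n-u_n,d_n\rangle/\|d_n\|^2.\end{cases} \tag{1.2}$$

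Tan and Cho [16] obtained strongly convergent variants with inertia in the sense of Alvarez and Attouch [2].

Abuchu, Ugwunnadi and Narain [1] combined (1.2) with an inertial step of length at most $c_n$, a Halpern step [9] of weight $\alpha_n$ towards the origin, and a relaxed resolvent $S_{\lambda_n}$ of $S$. Their Theorem 3.7 asserts strong convergence to a point of $\Gamma$. As printed, that statement is false (Examples 3.8–3.10), and it needs three corrections.

1. The printed condition on $c_n$ amounts to $c_n\to0$, whereas the proof uses $c_n=o(\alpha_n)$ [1, Lemma 3.5]. We assume the latter.
2. The proof treats the varying mappings $S_{\lambda_n}$ as a single mapping, although $\lambda_n$ may tend to $0$. The usual remedy is to require $\inf\lambda_n>0$. We need only $\alpha_n=o(\lambda_n^2)$, and here $o$ cannot be replaced by $O$.
3. The proof uses $F(S_\lambda)=F(S)$ [1, Lemma 2.6(iii)]. This holds when the constraint set in the definition of $S_\lambda$ is $\mathcal H$, but not in general. We work with $F(S_\lambda)$ and, under the first two conditions, determine exactly when the iterates converge to a point of $\Gamma$.

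The proof in [1] follows the two-case method of Maingé [12]. Shorter arguments put the case analysis into a lemma on subsequences, as in Saejung and Yotkaew [14] and He and Yang [11]. See also [4] for a general theorem and [5] for a recent finite-dimensional treatment. The closest device to ours avoids the two cases by dividing the residual by $\alpha_n$ and passing to a subsequence that attains an upper limit. We know it from work on split problems, for instance Yao, Liou and Postolache [18]. In the forms known to us, all these arguments bound the iterates, name the limit $p$ in advance as a metric projection, and then estimate an inner product involving $p$.

Our proof omits those three steps. We exhibit a number $\ell$, *independent of the solution $z$*, such that

$$\limsup_{n\to\infty}\|x_n-z\|^2\le\|z\|^2-\ell\qquad\text{for every solution } z. \tag{1.3}$$

The definition of $\ell$ then supplies a solution $q$ with $\|q\|^2\le\ell$, and taking $z=q$ finishes the proof.

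Differences of squared norms were used in a related way for continuous Tikhonov dynamics by Cominetti, Peypouquet and Sorin [8]. We also absorb a perturbation into a moving anchor, a known device found for example in Aoyama [3, Lemma 4.3]. Our contribution is the use of (1.3) to construct the limit, together with the corrections above.

## 2. Preliminaries

**Definition 2.1.** An operator $T:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle\xi-\eta,u-v\rangle\ge0$ whenever $\xi\in Tu$ and $\eta\in Tv$. It is *maximal monotone* if, in addition, it has no proper monotone extension. A mapping $S:\mathcal H\to\mathcal H$ is *pseudocontractive* if $I-S$ is monotone. The *normal cone* of a closed convex set $C$ is the monotone operator given by
$$N_Cv=\{\xi:\langle\xi,w-v\rangle\le0\ \text{ for all } w\in C\}$$
for $v\in C$, and by $N_Cv=\emptyset$ otherwise.

We write $\rightharpoonup$ for weak convergence. The convergence proof takes only the following textbook facts as known (see [6]):

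- Minty's theorem: if $\mathcal A$ is maximal monotone and $\mu>0$, then $J^{\mathcal A}_\mu=(I+\mu\mathcal A)^{-1}$ is a nonexpansive mapping defined on all of $\mathcal H$.
- Banach's contraction principle.
- Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and the norm is weakly lower semicontinuous.

We also use the identity

$$\|(1-\alpha)x+\alpha y\|^2=(1-\alpha)\|x\|^2+\alpha\|y\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{2.1}$$

The next three lemmas are classical. They are the separation estimate of [10, 15], Minty's argument [13], and a form of Xu's lemma [17]. We include their proofs.

**Lemma 2.2.** *Let $T$ be monotone, $0\in Tz$, and $d\in tTu$ with $t>0$. If $\beta,\gamma\ge0$ and $\langle x-u,d\rangle=\beta\|d\|^2$, then*
$$\|x-\gamma\beta d-z\|^2\le\|x-z\|^2-\gamma(2-\gamma)\|\beta d\|^2.$$

*Proof.* Monotonicity gives $\langle u-z,d\rangle\ge0$, so $\langle x-z,\beta d\rangle\ge\|\beta d\|^2$. Now expand the left side. □

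**Lemma 2.3.** *Let $T$ be monotone and let $\xi_k\in Tu_k$, where $u_k\rightharpoonup q$ and $\xi_k\to0$. If $q\in v+tTv$ for some $v\in\mathcal H$ and $t>0$, then $0\in Tq$.*

*Proof.* We have $0\le\langle q-v-t\xi_k,\,v-u_k\rangle\to-\|q-v\|^2$. Hence $v=q$, and so $0\in Tq$. □

**Lemma 2.4.** *Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. If real sequences satisfy $\chi_{n+1}\le(1-\alpha_n)\chi_n+\alpha_n\rho_n$, then $\limsup\chi_n\le\limsup\rho_n$ in $[-\infty,\infty]$.*

*Proof.* Let $\rho>\limsup\rho_n$ be real. From some index $N$ on, $\chi_{n+1}-\rho\le(1-\alpha_n)(\chi_n-\rho)$. Hence $\chi_{n+1}-\rho\le(\chi_N-\rho)\prod_{j=N}^n(1-\alpha_j)\to0$. □

## 3. Main results

**Assumption 3.1.**

- **(A1)** $C\subset\mathcal H$ is nonempty, closed and convex.
- **(A2)** $\mathcal A:\mathcal H\to2^{\mathcal H}$ is maximal monotone.
- **(A3)** $f:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz.
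- **(A4)** $S:\mathcal H\to\mathcal H$ is pseudocontractive, $\lambda_n>0$, and, as in [1], the resolvents $S_{\lambda_n}:\mathcal H\to C$ are defined. That is, for each $u\in\mathcal H$ there is a point $v=S_{\lambda_n}u$ of $C$ with
$$\langle w-v,Sv\rangle-\tfrac1{\lambda_n}\langle w-v,(1+\lambda_n)v-u\rangle\le0\quad\text{for all } w\in C. \tag{3.1}$$
- **(A5)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sigma_n\in[a,1]$ for some $a>0$.
- **(A6)** $c_n>0$, $c_n/\alpha_n\to0$ and $\alpha_n/\lambda_n^2\to0$.

Conditions (A1)–(A5) are all contained in the hypotheses of [1]. Condition (A6) consists of the first two corrections from Section 1.

**Algorithm 3.2** ([1, Algorithm 3.2]). Fix $\gamma\in(0,2)$, $\theta\in[0,1]$, stepsizes $\mu_n\in[\underline\mu,\overline\mu]\subset(0,1/L)$, and $x_0,x_1\in\mathcal H$. For $n\ge1$ carry out the following steps.

**Step 1.** Take $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le c_n$, and put
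$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad \nu_n=(1-\alpha_n)w_n.$$

**Step 2.** Put
$$u_n=J^{\mathcal A}_{\mu_n}(\nu_n-\mu_nf(\nu_n)),\qquad d_n=\nu_n-u_n-\mu_n(f(\nu_n)-f(u_n)).$$

**Step 3.** With $\beta_n=\langle\nu_n-u_n,d_n\rangle/\|d_n\|^2$, put
$$y_n=\nu_n-\gamma\beta_nd_n,\qquad s_n=S_{\lambda_n}y_n,\qquad x_{n+1}=(1-\sigma_n)y_n+\sigma_ns_n.$$

If $d_n=0$, the value of $\beta_n$ does not affect $y_n$, and we set $\beta_n=1$.

Introduce the monotone operators $M=\mathcal A+f$ and $B=I-S+N_C$. Condition (3.1) says that $u\in v+\lambda_nBv$. By monotonicity this determines $v$, and $F(S_{\lambda_n})=B^{-1}0$ for every $n$. Set
$$Z:=M^{-1}0\cap B^{-1}0=\Omega\cap F(S_{\lambda_n}).$$
The definitions of $u_n$ and $s_n$ give

$$d_n\in\mu_nMu_n,\qquad y_n-s_n\in\lambda_nBs_n. \tag{3.2}$$

Moreover, $\|(\nu_n-u_n)-d_n\|\le\overline\mu L\|\nu_n-u_n\|$ with $\overline\mu L<1$. Squaring gives $\|d_n\|^2\le2\langle\nu_n-u_n,d_n\rangle$. This and the triangle inequality yield

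$$\beta_n\ge\tfrac12,\qquad(1-\overline\mu L)\|\nu_n-u_n\|\le\|d_n\|. \tag{3.3}$$

Define the residual
$$r_n:=\gamma(2-\gamma)\|\beta_nd_n\|^2+a\|y_n-s_n\|^2.$$
Assumption 3.1 is in force in the next two lemmas.

**Lemma 3.3.** *For every $z\in Z$, we have $\|x_{n+1}-z\|^2\le\|\nu_n-z\|^2-r_n$.*

*Proof.* Apply Lemma 2.2 to each inclusion in (3.2), the second time with $1$ and $\sigma_n$ in place of $\beta$ and $\gamma$. This gives

$$\|y_n-z\|^2\le\|\nu_n-z\|^2-\gamma(2-\gamma)\|\beta_nd_n\|^2, \tag{3.4}$$
$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-\sigma_n(2-\sigma_n)\|y_n-s_n\|^2.$$

Add these and use $\sigma_n(2-\sigma_n)\ge a$. □

**Lemma 3.4.** *If $\nu_n\rightharpoonup q$ and $r_n=O(\alpha_n)$ along a subsequence, then $q\in Z$.*

*Proof.* All limits are taken along the subsequence. Since $\beta_nd_n\to0$, we have $\nu_n-y_n\to0$, and (3.3) gives $d_n/\mu_n\to0$ and $\nu_n-u_n\to0$. Since $\|y_n-s_n\|^2=O(\alpha_n)$, conditions (A5) and (A6) give $y_n-s_n\to0$ and $(y_n-s_n)/\lambda_n\to0$. In particular, $u_n\rightharpoonup q$ and $s_n\rightharpoonup q$.

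For $0<t<1/L$, the contraction $v\mapsto J_t^{\mathcal A}(q-tf(v))$ has a fixed point $v$, and then $q\in v+tMv$. Also $q\in v'+\lambda_1Bv'$ for $v'=S_{\lambda_1}q$. Lemma 2.3, applied to each inclusion in (3.2), gives $0\in Mq$ and $0\in Bq$. □

**Theorem 3.5.** *Let Assumption 3.1 hold and let $Z\ne\emptyset$. Then $Z$ has a unique element of minimum norm, and the sequence $\{x_n\}$ of Algorithm 3.2 converges strongly to it.*

*Proof.* Put
$$e_n=\frac{(1-\alpha_n)\theta_n}{\alpha_n}(x_n-x_{n-1}),\qquad b_n=\|\nu_n-e_n\|^2+\frac{r_n}{\alpha_n},\qquad \ell=\liminf_{n\to\infty}b_n.$$
Then $\|e_n\|\le c_n/\alpha_n\to0$ and $\nu_n=(1-\alpha_n)x_n+\alpha_ne_n$. The latter gives $\|\nu_n-e_n\|^2\le(1-\alpha_n)\|x_n-e_n\|^2$. Hence, by Lemma 3.3 and (2.1), every $z\in Z$ satisfies
$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+\alpha_n\big(\|e_n-z\|^2-b_n\big).$$
By Lemma 2.4,

$$0\le\limsup_{n\to\infty}\|x_n-z\|^2\le\|z\|^2-\ell\qquad\text{for all } z\in Z. \tag{3.5}$$

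Since $Z\neq\emptyset$, it follows that $\ell$ is finite.

Take a subsequence along which $b_n\to\ell$. Along it, $r_n=O(\alpha_n)$ and $\nu_n-e_n$ is bounded. Passing to a further subsequence, we get $\nu_n\rightharpoonup q$ for some $q$ with $\|q\|^2\le\ell$. By Lemma 3.4, $q\in Z$, so (3.5) with $z=q$ gives $x_n\to q$.

Now (3.5) yields $\|q-z\|^2\le\|z\|^2-\|q\|^2$ for all $z\in Z$. Thus $q$ is the unique element of $Z$ of minimum norm. □

Part (a) of the next result is the corrected form of [1, Theorem 3.7].

**Corollary 3.6.** *Let Assumption 3.1 hold and let $\Gamma\ne\emptyset$.*

*(a) If $F(S_{\lambda_n})=F(S)$, in particular if $C=\mathcal H$, then $\{x_n\}$ converges strongly to the minimum-norm element of $\Gamma$.*

*(b) If $S(C)\subset C$ and $\Gamma\cap C\neq\emptyset$, then $\{x_n\}$ converges strongly to the minimum-norm element of $\Gamma\cap C$.*

*(c) In general, $\{x_n\}$ converges strongly to a point of $\Gamma$ if and only if $Z\ne\emptyset$ and the minimum-norm element of $Z$ lies in $F(S)$.*

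*Proof.* (a) Here $Z=\Gamma$. If $C=\mathcal H$, then $B=I-S$, so the hypothesis holds.

(b) A point $z\in C$ is a zero of $B$ exactly when $\langle Sz-z,w-z\rangle\le0$ for all $w\in C$. Taking $w=Sz$ shows that $B^{-1}0=F(S)\cap C$. Thus $Z=\Gamma\cap C$.

(c) Sufficiency follows from Theorem 3.5. Conversely, let $x_n\to z\in\Gamma$. Then $\nu_n\to z$. Inequality (3.4) requires only $z\in\Omega$, so $y_n\to z$. Therefore $s_n=y_n+(x_{n+1}-y_n)/\sigma_n\to z$, which gives $z\in C$ and hence $z\in Z$. By Theorem 3.5, $z$ is the minimum-norm element of $Z$. □

**Remark 3.7.** The results also cover any stepsizes $\mu_n\ge\underline\mu>0$ that satisfy the prediction conditions of [1, 7],
$$\beta_n\ge\tau_2>0,\qquad \langle\nu_n-u_n,d_n\rangle\ge\tau_1\|\nu_n-u_n\|^2,\quad\tau_1>0.$$
Indeed, the bound $\overline\mu L<1$ was used only to obtain (3.3), and these conditions give (3.3) with the constants $\tau_2$ and $\tau_1$.

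Each of the following examples satisfies all the printed hypotheses of [1] and violates just one of the three corrections. In all of them $f=0$, $L=\frac12$, $\gamma=\mu_n=1$ and $\sigma_n=\frac12$, so that $y_n=J_1^{\mathcal A}\nu_n$.

**Example 3.8** (the condition $c_n\to0$ is not enough). Let $\mathcal H=C=\mathbb R$, $\mathcal A=N_{[-1,1]}$, $S=I$, $\lambda_n=\frac12$, $\theta=1$ and $x_0=x_1=1$. Then $x_{n+1}$ is the projection of $\nu_n$ onto $[-1,1]$.

We choose the remaining parameters in blocks $k=5,6,\dots$, each starting at an endpoint of the interval. Throughout block $k$ take $c_n=2/k$. At its first index take $\theta_n=0$ and $\alpha_n=1/k$, which produces an inward step of length $1/k$. Then take $\theta_n=1$ and $\alpha_n=k^{-4}$ until the opposite endpoint is reached.

At these later indices,
$$|(\nu_n-x_n)-(x_n-x_{n-1})|=\alpha_n|w_n|\le3k^{-4}.$$
Over $4k$ steps these changes total at most $12k^{-3}\le1/(2k)$. So, before projection, the steps keep their direction and have lengths in $[1/(2k),3/(2k)]$. Hence $\theta_n=1$ is admissible, and the block ends within $4k$ steps.

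We have $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $c_n/\sigma_n\to0$, as [1] requires. Yet $x_n$ takes each of the values $1$ and $-1$ infinitely often.

**Example 3.9** (the condition $\alpha_n=O(\lambda_n^2)$ is not enough). Let $\mathcal H=C=\mathbb C$, regarded as $\mathbb R^2$. Let $\mathcal A=N_{\mathbb R}$ and $Sz=z-i(z-1)$. Then $S$ is pseudocontractive and $\Gamma=\{1\}$.

Take $\theta=0$, $x_0=x_1=0$, $\alpha_n=\lambda_n^2=1/(n+2)$ and $c_n=\alpha_n^2$. Then
$$y_n=(1-\alpha_n)\operatorname{Re}x_n,\qquad s_n=1+\frac{y_n-1}{1+i\lambda_n},\qquad \operatorname{Re}s_n=\frac{y_n+\alpha_n}{1+\alpha_n}.$$
If $\operatorname{Re}x_n\le\frac12$, then $y_n\le\frac12(1-\alpha_n)$ and so $\operatorname{Re}s_n\le\frac12$. By induction, $\operatorname{Re}x_n\le\frac12$ for all $n$. Thus $x_n\not\to1$.

**Example 3.10** (the identity $F(S_\lambda)=F(S)$ can fail). In Example 3.9, take instead $C=\mathbb R$ and $\lambda_n=\frac12$. For real $z$, the vector $z-Sz$ is orthogonal to $C$. Hence $F(S_{\lambda_n})=\mathbb R$, although $F(S)=\Gamma=\{1\}\subset C$. The algorithm gives $x_n=0$ for all $n$.

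## 4. Application

**4.1. Convex minimization.** Let $g:\mathcal H\to\mathbb R$ be convex and differentiable with $L$-Lipschitz gradient. Let $h:\mathcal H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous.

We use the following standard facts [6]. The gradient $\nabla g$ is monotone, the subdifferential $\partial h$ is maximal monotone, and the zeros of $\partial h+\nabla g$ are the minimizers of $g+h$. A continuous monotone mapping on $\mathcal H$ is maximal monotone.

**Corollary 4.1.** *Let $S:\mathcal H\to\mathcal H$ be a continuous pseudocontraction that fixes some minimizer of $g+h$. Run Algorithm 3.2 with $C=\mathcal H$, $\mathcal A=\partial h$, $f=\nabla g$, $\lambda_n>0$, and parameters satisfying (A5) and (A6). Then $\{x_n\}$ converges strongly to the minimum-norm element of $F(S)\cap\operatorname{argmin}(g+h)$.*

*Proof.* The operator $I-S$ is maximal monotone, so (A4) holds by Minty's theorem. Apply Corollary 3.6(a). □

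**Remark 4.2.** The argument is simpler than that of [1], and than the shorter schemes of [11, 14, 18], in the following respects.

1. Boundedness of $\{x_n\}$ is never proved or used. The subsequence we need is bounded by the definition of $b_n$.
2. We need neither closedness nor convexity of the solution set, nor the projection theorem and its variational characterization. The minimum-norm solution comes out of the proof.
3. There is no case distinction and no special lemma on subsequences.
4. Lemmas 2.2 and 2.3 treat both operators in the same way. The theorem on maximality of $\mathcal A+f$ and the demiclosedness principle for nonexpansive mappings, both invoked in [1], are not needed.

## 5. Conclusion

Under Assumption 3.1, the method of [1] converges strongly to the minimum-norm point of $\Omega\cap F(S_{\lambda_n})$ whenever this set is nonempty. When $F(S_{\lambda_n})=F(S)$, this is the conclusion asserted in [1], with the limit identified. The proof consists of one descent estimate, one closedness property, and inequality (3.5). Three examples show that the printed statement cannot be kept without correction.
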